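\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xcolor}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Sk}{Sk}
\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\Bal}{Bal}
\newcommand{\SBal}{\textup{\textsc{SBal}}}
\newcommand{\tcov}{t_{\mathrm{cov}}}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uv}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
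\newcommand{\process}[1]{\par\medskip\noindent\colorbox{black!10}{%
\begin{minipage}{\dimexpr\textwidth-2\fboxsep\relax}#1\end{minipage}}\par\medskip}
\allowdisplaybreaks

\title{Tight Bounds for Discrete Dynamic Load Balancing\\ with Random Matchings on Arbitrary Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study averaging load balancing with indivisible items that keep arriving over time. In each round, $m$ items are placed on uniformly random nodes of a connected graph with $n$ nodes and maximum degree $\Delta$. A matching is formed by proposing edges independently, with a common probability of at most $1/(4\Delta)$, and discarding all conflicting proposals. Matched nodes balance at speed $\beta\in(0,1]$ using randomized rounding.

We determine the expected discrepancy of this process, after a burn-in period given by the spectral gap, up to universal constant factors. It is the sum of a cover time term and an explicit function of the degree sequence. The result holds for every connected graph, every $m$ and every $\beta$, and it has no additive error. We also give a tail bound. This improves the random matching theorem of Berenbrink, Hintze, Hosseinpour, Kaaser and Rau, an upper bound for regular graphs that is never below $\log n$. For this model it answers their questions about tight bounds and about irregular graphs. Our main tool is a dual process that dominates randomized rounding in the increasing convex order.
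\end{abstract}

\section{Introduction}

A parallel computation advances at the pace of its busiest processor. If jobs arrive while the system is running, new imbalance is created all the time. A simple way to counter it is to let neighboring processors pair up and even out their loads. The quality of such a scheme is measured by the \emph{discrepancy}, the distance between the largest and the smallest load.

We consider the \emph{random matching model} of Berenbrink, Hintze, Hosseinpour, Kaaser and Rau~\cite{BHHKR}. Each round places $m$ indivisible items on random nodes of an $n$-node graph $G=(V,E)$ and then balances across a random matching at speed $\beta$. For $d$-regular graphs, Theorem~3.1 of~\cite{BHHKR} bounds the discrepancy after a burn-in period by
\begin{equation}\label{eq:old}
O\Bigg(\log n\cdot\bigg(1+\sqrt{\frac mn\cdot\frac{\thit^*}{n}}\bigg)+\sqrt{\frac{\log n}{\beta}\cdot\frac mn\cdot T(G)}\Bigg),
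\end{equation}
in expectation and with high probability. Here $T(G)=\min\{\thit\log(n)/n,\sqrt{d/\lambda_G},1/\lambda_G\}$, where $\thit$ is the maximum hitting time, $\thit^*$ is the maximum hitting time between neighbors, and $\lambda_G$ is the spectral gap of the normalized Laplacian. Its authors ask for tight bounds and for an extension to irregular graphs. We provide both.

\paragraph{Results in a Nutshell.}
Theorem~\ref{thm:main} gives the order of the expected discrepancy on every connected graph, for all $m$ and $\beta$, with universal constants. For this overview let $\beta=1$, let the degrees be $d_1\le\dots\le d_n=\Delta$, and let edges be proposed for the matching with probability $\Theta(1/\Delta)$. After the burn-in period the expected discrepancy is
\[
\Theta\Bigg(\sqrt{\frac mn\cdot\frac{\Delta\cdot\tcov}{|E|}}\;+\;\max_{1\le k\le n}\frac{1+\log k}{\log\big(1+\sqrt{n d_k/(m\Delta)}\big)}\Bigg),
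\]
where $\tcov$ is the cover time. The first term measures how slowly the graph transports load. The second is the imbalance that builds up on one of the $k$ nodes of smallest degree while it waits to be matched.

In particular, the expected discrepancy is $O(\sqrt m)$ on every regular graph, regardless of $n$ and of the degree, and it is $\Theta(\sqrt m)$ on the cycle. On the hypercube and on tori of fixed dimension at least two it is $\Theta(\log n/\log(1+\sqrt{n/m}))$. This is constant for $m\le n^{1-\Omega(1)}$ and of order $\sqrt{m/n}\cdot\log n$ for $m\ge n$. Table~\ref{tab} lists more examples. We also prove a tail bound, which implies~\eqref{eq:old} after a burn-in period of the same order as in~\cite{BHHKR}. If the system starts empty, our upper bounds hold at all times.

Since the answer can be a constant, we cannot afford the usual $O(\sqrt{\log(n)/\beta})$ bound on rounding errors. Since it can be determined by a few nodes of low degree, we also cannot afford a plain union bound over all nodes. We handle both problems with a \emph{dual process}, which traces the load of a node backwards in time. It is free to deviate from plain averaging, and it adapts its parameters to the degrees it encounters.

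\subsection{Related Work}

\paragraph{Discrete Models.}
The random matchings used here go back to Ghosh and Muthukrishnan~\cite{GM}. Rabani, Sinclair and Wanka~\cite{RSW} analyze discrete balancing by writing it as a continuous process plus accumulated rounding errors. In~\cite{BCFFS,SS} these errors are controlled by a telescoping quadratic potential, and we use a truncated version of that potential. For the process without arrivals and with $\beta=1$, Sauerwald and Sun~\cite{SS} show that random matchings reach constant discrepancy on regular graphs within the spectral time bound. Berenbrink et al.~\cite{BEF} obtain discrepancy $3$ on all connected graphs. Our Lemma~\ref{lem:static} is a statement of the same kind, with an unspecified constant. We prove it because we need all $\beta$ and a stronger tail bound.

\paragraph{Dynamic Models.}
Alistarh, Nadiradze and Sabour~\cite{ANS} introduced an asynchronous process with divisible load, in which a single random edge receives load and is averaged. They bound its expected discrepancy on the cycle by $O(\sqrt n\log n)$. Besides~\eqref{eq:old}, the paper~\cite{BHHKR} contains bounds for this asynchronous model and for balancing circuits. As noted in~\cite{BEF}, the bounds of both papers grow with $n$.

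The closest later work is by Kraizberg~\cite{Kr}. For the asynchronous process with divisible load and bounded arrivals on $d$-regular graphs, he bounds the expected discrepancy by $O(\sqrt{\tcov/n}+(1+d\Res^*)\log n)$, where $\Res^*$ is the largest effective resistance of an edge. This gives $O_d(\sqrt n)$ in general. For arrivals bounded away from zero he shows that the bound is sharp on the cycle and the two-dimensional torus. The idea of chaining in the resistance metric and passing to the cover time through the theorem of Ding, Lee and Peres~\cite{DLP} appears in his paper, and we use it in Lemma~\ref{lem:old}. We apply it to a time-averaged linearization of the process, which avoids the edge resistance term. His model differs from ours, so neither result formally contains the other. Rounding, irregular graphs and a lower bound that matches on all graphs are not treated in~\cite{Kr}.

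Reading an averaging process backwards in time is a standard device; see~\cite{AL}. Our lower bound extends the folklore argument that some node stays untouched for a long time (see~\cite{BF,Kr}). It also uses symmetrization, contraction and Poissonization, which are classical techniques from probability in Banach spaces~\cite{LT}.

\section{Balancing Model and Notation}\label{sec:model}

Throughout, $G=(V,E)$ is a connected simple graph on $V=[n]$ with $n\ge2$. Its nodes are numbered so that $d_1\le\dots\le d_n=\Delta$. The process has three parameters: a proposal probability $q\in(0,1/(4\Delta)]$, a speed $\beta\in(0,1]$, and an integer $m\ge1$. Its state after round $t$ is the load vector $X(t)\in\mathbb Z^n$.

For real $y$ let $\rd(y)=\lfloor y+U\rfloor$, where $U$ is a fresh uniform variable on $[0,1)$. Thus $\rd(y)\in\{\lfloor y\rfloor,\lceil y\rceil\}$ has mean $y$. We orient the edges arbitrarily and write $\nabla_e x=x_i-x_j$ for $e=(i,j)$.

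\process{$\SBal(q,\beta,m)$: In round $t=1,2,\dots$:
\begin{enumerate}
\item Place $m$ items on independent, uniformly random nodes. Let $A_i(t)$ be the number placed on node $i$.
\item Propose every edge independently with probability $q$. The matching $M(t)$ consists of the proposed edges that share no endpoint with another proposed edge.
\item Replace the current load vector $x$ by $\Bal(x,M(t))$: for every $e=(i,j)\in M(t)$, move $L_e=\rd(\beta\nabla_ex/2)$ items from $i$ to $j$. A negative amount moves in the opposite direction.
\end{enumerate}}

Step~2 is the rule of~\cite{GM}. The setting of~\cite[Theorem~3.1]{BHHKR} corresponds to $d$-regular graphs and $q=1/(4d)-1/(16d^2)$. Leaving out Step~1 gives the \emph{static process}. Since $L_e$ lies between $0$ and $\nabla_ex$, Step~3 never increases $\disc(x)=\max_ix_i-\min_ix_i$.

\subsection{Notation}

Logarithms are natural, $y_+=\max\{y,0\}$, and $c,C$ denote positive universal constants that may change from line to line. We set $\rho=m/n$. The unit vectors are $\uv_k$, and $\tilde x$ is the vector $x$ with its average subtracted from each entry. We write $\Phi(x)=\|\tilde x\|_2^2$. The discrepancy is a seminorm, and $\|\tilde x\|_\infty\le\disc(x)$. A stochastic vector $f$ satisfies $\Phi(f)\le\max_if_i-1/n\le\disc(f)$.

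An edge $e$ is matched with probability $p_e$, where $q\ge p_e\ge q(1-q)^{2\Delta}\ge q/2$. Without rounding, Step~3 multiplies the load by a symmetric doubly stochastic matrix. Its expectation $P$ satisfies
\[
\inp{x}{(I-P)x}=\frac\beta2\sum_{e\in E}p_e(\nabla_ex)^2 .
\]
Hence the eigenvalues of $P$ lie in $[0,1]$. We denote the second largest by $1-\lambda$. For $d$-regular graphs and $q=\Theta(1/d)$ we have $\lambda=\Theta(\beta\lambda_G)$.

The quantities $\thit$ and $\tcov$ are the worst-case expected hitting and cover times of the simple random walk on $G$, and $\Res(i,j)$ is the effective resistance with unit edge weights. For $u\ge1$ we define $B(u)=\Gamma(u)+\Lambda(u)$, where
\[
\Gamma(u)=\sqrt{\frac{\rho\,(\tcov+u\,\thit)}{\beta q|E|}},\qquad
\Lambda(u)=\max_{k\in[n]}\frac{u+\log k}{\log\Big(1+\sqrt{\min\{1,\beta(u+\log k)\}\cdot qd_k/\rho}\Big)} .
\]
We will use that
\begin{equation}\label{eq:B}
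B(ru)\le rB(u)\ \text{ for } r\ge1,\qquad \Lambda(u)\ge1+\frac{u}{\log n},\qquad \Lambda(u)^2\ge\frac{4\rho}{\beta}.
\end{equation}
The first inequality holds because the denominators in $\Lambda$ are non-decreasing in $u$. The second follows from the term $k=n$, since $qd_n/\rho\le n/4$ and $1+\sqrt n/2\le n$. The third follows from $\log(1+y)\le y$.

\section{Random Matching Model}\label{sec:main}

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ with the following property. Let $G$ be a connected graph with $n\ge2$ nodes, and let $q\in(0,1/(4\Delta)]$, $\beta\in(0,1]$ and $m\ge1$. Let $X(t)$ be the state of $\SBal(q,\beta,m)$, started from a fixed integer vector of discrepancy $K$.
\begin{enumerate}
\item For all $t\ge C\log((K+1)n)/\lambda$,
\[c\cdot B(1)\le\E[\disc(X(t))]\le C\cdot B(1).\]
\item For all $u\ge1$ and $t\ge C(u+\log((K+1)n))/\lambda$,
\[\Prob[\disc(X(t))>C\cdot B(u)]\le e^{-u}.\]
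\end{enumerate}
If $K=0$, both upper bounds hold for all $t\ge0$.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:couple} below we can write $X(t)=X'(t)+W(t)$. Here $X'$ is the process started empty, and $W$ is a static process started from $X(0)$. Therefore
\[\disc(X(t))\le\disc(X'(t))+\disc(W(t)),\]
and the last term vanishes if $K=0$.

For the second statement apply Lemmas~\ref{lem:static} and~\ref{lem:dynamic} with $2u$ in place of $u$. By Markov's inequality and~\eqref{eq:B}, each term exceeds $CB(u)$ with probability at most $e^{-2u}\le e^{-u}/2$.

For the first statement, Lemma~\ref{lem:dynamic} and~\eqref{eq:B} give $\Prob[\disc(X'(t))>CuB(1)]\le e^{-u}$ for all $u\ge1$. Hence $\E[\disc(X'(t))]=O(B(1))$. Lemma~\ref{lem:static} with $u=1$ gives $\E[\disc(W(t))]=O(1)$, and $B(1)\ge1$. The lower bound is Lemma~\ref{lem:lower}.
\end{proof}

\begin{observation}\label{obs:couple}
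Let two copies of the process use the same placements, matchings and rounding variables $U$. Then their difference is distributed as a static process.
\end{observation}

\begin{proof}
The placements cancel. If the current difference is $w$, then the flows over a matched edge $e$ differ by $\lfloor y+z+U\rfloor-\lfloor y+U\rfloor$ for some $y$, where $z=\beta\nabla_ew/2$. For every $y$ this lies in $\{\lfloor z\rfloor,\lceil z\rceil\}$ and has mean $z$. So it is distributed as $\rd(z)$, independently for different edges.
\end{proof}

The first lemma says that only a constant remains of the initial imbalance. It is proved in Appendix~\ref{app:static}.

\begin{lemma}[Initial Load]\label{lem:static}
Let $W$ be a static process with $\disc(W(0))=K$. For all $u\ge1$ and $t\ge C(u+\log((K+1)n))/\lambda$,
\[\E\big[\big(\disc(W(t))-C(1+u/\log n)\big)_+\big]\le e^{-u}.\]
\end{lemma}

Most of the work goes into the second lemma, which occupies the rest of this section. The third is proved in Section~\ref{sec:lower}.

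\begin{lemma}[Arriving Load]\label{lem:dynamic}
If $X(0)=0$, then $\Prob[\disc(X(t))>CB(u)]\le e^{-u}$ for all $t\ge0$ and $u\ge1$.
\end{lemma}

\begin{lemma}[Lower Bound]\label{lem:lower}
For every initial load vector and all $t\ge(1+\log n)/\lambda$ we have $\E[\disc(X(t))]\ge cB(1)$.
\end{lemma}

\subsection{A Dual Process for Randomized Rounding}

For the upper bound we observe the loads just after the placements. After shifting the indices of the matchings, these loads follow the recursion
\begin{equation}\label{eq:Z}
Z(t)=\Bal(Z(t-1),M(t))+A(t).
\end{equation}
Balancing does not increase the discrepancy, so it suffices to prove Lemma~\ref{lem:dynamic} for $Z$.

The dual process moves a stochastic vector $f$ backwards through the matchings. Each of its steps has a speed $b$ and a cap $\eta$. We call $(b,\eta)$ \emph{admissible} if either $\eta=1$ and $\beta\le b\le1$, or $b=1$ and $2/n\le\eta<1$. At most one entry of $f$ may exceed $\eta$. We call such an entry the \emph{pile}.

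\process{$\textsc{Dual}(M,b,\eta)$: Activate each edge of $M$ independently with probability $\beta/b$. For every active edge $\{i,j\}$, where $f_i\ge f_j$:
\begin{enumerate}
\item (Averaging) If $f_i+f_j\le2\eta$, \emph{record} the number $f_i-f_j$ and move $b(f_i-f_j)/2$ from $i$ to $j$.
\item (Shedding) Otherwise, assign the values $f_i+f_j-\eta$ and $\eta$ to the two nodes in uniformly random order.
\end{enumerate}}

The recorded numbers will be the sizes of the rounding errors. Shedding takes the pile apart in small pieces, so that no large number is ever recorded. To track progress we use the potential
\[
H_\eta(f)=\sum_{i}h(f_i)-\frac1n,\qquad h(y)=\begin{cases}y^2&\text{if } y\le\eta,\\ 2\eta y-\eta^2&\text{if } y>\eta.\end{cases}
\]
The following properties are verified in Appendix~\ref{app:step}.

\begin{lemma}[Dual Step]\label{lem:step}
Let $f'$ arise from $f$ by a dual step with admissible $(b,\eta)$ and a fresh random matching. Let $g_i=\min\{f_i,\eta\}$ and $\Psi=\sum_{e\text{ active}}(\nabla_eg)^2$.
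\begin{enumerate}
\item The vector $f'$ is stochastic, has at most one entry above $\eta$, and has all entries in $[\min f,\max f]$. Moreover, $\E[f']=Pf$ and $\E[(f'_i-f_i)_+]\le\beta q\sum_{v\sim i}f_v$.
\item We have $H_\eta(f)-H_\eta(f')\ge b\Psi/2$. The squares of the recorded numbers sum to at most $4\Psi$.
\item We have $0\le H_\eta(f)\le\min\{2\eta,4\disc(g)\}$. If $f$ has a pile, then $\disc(g)\ge\eta/2$.
\end{enumerate}
In particular, over consecutive steps with the same $(b,\eta)$, the squares of the recorded numbers sum to at most $16\eta/b$.
\end{lemma}

A \emph{dual run} of length $T$ from node $k$ starts with $f^0=\uv_k$. In step $s=0,\dots,T-1$ it obtains $f^{s+1}$ from $f^s$ using the matching $M(T-s)$. The parameters of a step must be admissible and may depend on the earlier steps, provided that $\eta$ never decreases. A run is independent of $Z(0)$, of the placements and of the rounding variables. By Lemma~\ref{lem:step}, $\E[f^s]=P^s\uv_k$. We let $R$ be the sum of all recorded numbers, each multiplied by an independent uniform sign.

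\begin{lemma}[Comparison]\label{lem:compare}
Fix $Z(0)$ and consider any dual run of length $T$ from $k$. For $\sigma\in\{-1,1\}$ let
\[
\Xi=\sigma\inp{f^T}{\tilde Z(0)}+\sigma\sum_{s<T}\inp{f^s}{\tilde A(T-s)}+R+1 .
\]
Then $\E[(\sigma\tilde Z_k(T)-y)_+]\le\E[(\Xi-y)_+]$ for all real $y$. The same holds for the static process, with $A=0$.
\end{lemma}

\begin{proof}
Write $N\preceq N'$ if $\E[\varphi(N)]\le\E[\varphi(N')]$ for all non-decreasing convex $\varphi$. This order is preserved by mixtures and by sums of independent variables. Let $R_s$ be the part of $R$ coming from the first $s$ steps, and set
\[
\Xi_s=\sigma\inp{f^s}{\tilde Z(T-s)}+\sigma\sum_{r<s}\inp{f^r}{\tilde A(T-r)}+R_s+1-\max f^s .
\]
Then $\Xi_0=\sigma\tilde Z_k(T)$ and $\Xi_T\le\Xi$. It remains to show $\Xi_s\preceq\Xi_{s+1}$.

Condition on $x=Z(T-s-1)$, on $M(T-s)$, on all placements, and on the first $s$ steps of the run with their signs. Since $\rd(-y)$ is distributed as $-\rd(y)$, we may replace $x$ by $\sigma x$ and assume $\sigma=1$. Write $f=f^s$. Consider a matched edge $\{i,j\}$, and let $\delta=f_i-f_j\ge0$ and $z=x_i-x_j$. After subtracting the terms common to $\Xi_s$ and $\Xi_{s+1}$, this edge contributes $-\delta\rd(\beta z/2)$ to $\Xi_s$. In turn, $\Xi_{s+1}$ is at least the sum of the independent edge contributions
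\[
\begin{cases}
0&\text{if the edge is inactive},\\
-b\delta z/2+\zeta\delta&\text{if it averages},\\
-\delta z/2+\zeta\xi z+(\eta-f_j)&\text{if it sheds}.
\end{cases}
\]
Here $\zeta$ is a uniform sign and $\xi=(f_i+f_j)/2-\eta$. We used that $\max f$ never increases, and that shedding lowers it by exactly $\eta-f_j$.

Among all integer random variables with mean $y$, the variable $\rd(y)$ minimizes the expectation of every convex function. To see this, interpolate the function linearly between the integers and apply Jensen's inequality. Hence $-\delta\rd(\beta z/2)\preceq-\delta\,\one_{\text{active}}\rd(bz/2)$, and it remains to consider an active edge.

If the edge averages, then $-\delta\rd(bz/2)$ equals $-b\delta z/2$ plus a centered variable with values in $[-\delta,\delta]$. Any such variable is $\preceq\zeta\delta$.

If the edge sheds, then $b=1$, and $-\delta\rd(z/2)$ is distributed as $-\delta z/2+\zeta(\delta/2)\one_{z\text{ odd}}$. Since $\delta/2=\xi+(\eta-f_j)$, $f_j\le\eta$ and $|z|\ge\one_{z\text{ odd}}$, we get
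\[
\zeta(\delta/2)\one_{z\text{ odd}}\le\zeta\xi\one_{z\text{ odd}}+(\eta-f_j)\preceq\zeta\xi z+(\eta-f_j).\qedhere
\]
\end{proof}

\subsection{Bounding the Contribution of Arriving Load}

We fix a sufficiently small universal constant $\eps\le1/240$, then a sufficiently large constant $C_1\ge1/\eps$, and then a sufficiently large constant $C_2\ge C_1$. Constants $C$ that multiply a power of $\eps$ do not depend on $\eps$, $C_1$ or $C_2$. Given $u\ge1$ and a target discrepancy $D\ge C_2\Lambda(u)$, we define for $\ell>0$
\[
T=\Big\lceil\frac{D(\beta D+1)}{\rho}\Big\rceil,\qquad \theta(\ell)=\frac\ell D,\qquad a(\ell)=\frac{\eps}{\theta(\ell)\cdot(\beta D+1)} .
\]
By~\eqref{eq:B} we have $D\ge1/\eps$ and $\beta D^2/\rho\ge4C_2^2$. So rounding up changes $T$ by a factor of at most two, and
\begin{equation}\label{eq:T}
\theta(\ell)\le\eps\ell,\qquad D\le\rho T\le4D^2,\qquad \eps\ell\le\rho\,\theta(\ell)^2a(\ell)\,T\le2\eps\ell .
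\end{equation}

The first ingredient is a dual run that spreads out within $T$ steps. It comes with a random scale $\ell$, which takes over the role that $\log n$ plays in a union bound. The scale is small only if the run meets nodes of low degree, and few runs do so. The proof is in Appendix~\ref{app:smooth}.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $u\ge1$ and $D\ge C_2\Lambda(u)$. For every node $k$ there is a dual run of length $T$ from $k$, together with a number $\ell\ge20$ and a failure event, both determined by the run, such that the following holds. Write $\theta=\theta(\ell)$ and $\omega_s=\disc(f^s)$.
\begin{enumerate}
\item The squares of the recorded numbers sum to at most $32\eps\ell/\theta^2$.
\item If the run does not fail, then $\omega_T\le a(\ell)$ and $\rho\theta^2\sum_{s<T}\omega_se^{\theta\omega_s}\le8\eps\ell$.
\item With the subscript indicating the starting node, $\Prob_k[\text{failure}]\le2\E_k[e^{-\ell}]$ and $\sum_k\E_k[e^{-\ell/10}]\le e^{-u}$.
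\end{enumerate}
\end{lemma}

The second ingredient controls $\inp{f^T}{\tilde Z(0)}$ once $f^T$ is spread out. We use it in equilibrium. The chain $\tilde Z(t)$ has a stationary distribution under which the discrepancy has some finite exponential moment (Lemma~\ref{lem:exist}). From now on $(\tilde Z(t))_{t\in\mathbb Z}$ is a two-sided stationary version of~\eqref{eq:Z}. The next lemma is proved in Appendix~\ref{app:old}.

\begin{lemma}[Stationary Load]\label{lem:old}
Let $u\ge1$ and $D\ge C_2B(u)$. There are a zero-sum random vector $Y$ and an event $\cA$, both determined by the process up to time $0$, with the following properties.
\begin{enumerate}
\item On $\cA$ we have $\disc(Z(0))\le14D$, and $\Prob[\cA^c]\le\E\big[(e^{\disc(Z(0))/(10D)}-3)_+\big]$.
\item For all $\ell>0$, $\sigma\in\{-1,1\}$ and stochastic vectors $w$ with $\disc(w)\le a(\ell)$,
\[\E\big[\exp\big(\sigma\theta(\ell)\inp{w}{\tilde Z(0)-Y}\big)\one_{\cA}\big]\le e^{C\eps\ell}.\]
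\item $\Prob[\disc(Y)>D/8]\le e^{-u}$.
\end{enumerate}
\end{lemma}

\subsubsection*{Proof of Lemma~\ref{lem:dynamic}}

\begin{proof}
Let $D\ge C_2B(u)$ and $\cA'=\cA\cap\{\disc(Y)\le D/8\}$. Fix $k$ and $\sigma$, take the run from Lemma~\ref{lem:smooth}, and let $\Xi$ be as in Lemma~\ref{lem:compare}. We condition on the run. The process up to time $0$, the later placements and the signs in $R$ remain independent and keep their distributions.

Suppose the run does not fail. On $\cA'$ we have $\sigma\inp{f^T}{Y}\le D/8$. We apply Lemma~\ref{lem:old} to $w=f^T$, inequality~\eqref{eq:alloc} from Appendix~\ref{app:tail} to the placements, and $\cosh y\le e^{y^2/2}$ to $R$. This gives
\[
\E[e^{\theta\Xi}\one_{\cA'}\mid\text{run}]\le\exp(\ell/8+C\eps\ell+4\eps\ell+16\eps\ell+\theta).
\]
Since $y_+\le e^{\theta y}/\theta$, $\theta\le\eps\ell$ and $\eps$ is small, we obtain $\E[(\Xi-D/4)_+\one_{\cA'}\mid\text{run}]\le De^{-\ell/10}$.

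If the run fails, we use second moments. We have $\Var[\inp{f^s}{\tilde A(T-s)}\mid\text{run}]=\rho\Phi(f^s)\le\rho$, so
\[
\E[|\Xi|\one_{\cA'}\mid\text{run}]\le14D+\sqrt{\rho T}+\sqrt{32\eps D^2/\ell}+1\le20D .
\]

If $\disc(Z(T))>D$, then $\sigma\tilde Z_k(T)>D/2$ for some $k$ and $\sigma$. We apply Lemma~\ref{lem:compare} conditionally on the process up to time $0$. With Markov's inequality this yields
\[
\Prob[\disc(Z(T))>D,\ \cA']\le\frac4D\sum_{k,\sigma}\big(D\E_k[e^{-\ell/10}]+20D\Prob_k[\text{failure}]\big)\le328e^{-u}.
\]
By stationarity and Lemma~\ref{lem:old}, for all $u\ge1$ and $D\ge C_2B(u)$,
\begin{equation}\label{eq:boot}
\Prob[\disc(Z(0))>D]\le329e^{-u}+\int_1^\infty e^y\Prob[\disc(Z(0))>10Dy]\,dy .
\end{equation}

Now fix $u$, and let $D_0=C_2B(u)$ and $\psi(r)=\Prob[\disc(Z(0))>rD_0]$. For $r\ge1$ we have $rD_0\ge C_2B(ru)$ by~\eqref{eq:B}. So~\eqref{eq:boot} gives
\[
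\psi(r)\le329e^{-ru}+\int_1^\infty e^y\psi(10ry)\,dy .
\]
By Lemma~\ref{lem:exist} there is an $\alpha>0$ for which $e^{\alpha r}\psi(r)$ is bounded. Whenever this holds for some $\alpha$, the last inequality, used for large $r$, shows that it also holds for $\min\{u,10\alpha\}$. After finitely many repetitions we see that $S=\sup_{r\ge1}e^{ru}\psi(r)$ is finite. The integral is then at most $Se^{1-10ru}\le Se^{-ru}/2$. Hence $S\le329+S/2$, that is, $\psi(r)\le658e^{-ru}$ for all $r\ge1$.

Finally, couple the stationary process with a copy $Z'$ that is empty at time $0$, as in Observation~\ref{obs:couple}. The discrepancy of their difference does not increase, so $\disc(Z'(t))\le\disc(Z(t))+\disc(Z(0))$. Therefore $\Prob[\disc(Z'(t))>2rD_0]\le2\psi(r)$, which is at most $e^{-u}$ for $r=9$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section we prove Lemma~\ref{lem:lower}, so we assume $t\ge(1+\log n)/\lambda$. For an item $\iota$ placed in one of the first $t$ rounds, let $v_\iota$ be its node. Let $V_\iota$ be the vector obtained from $\uv_{v_\iota}$ by balancing without rounding from the item's arrival until time $t$. Given the matchings, the $V_\iota$ are independent, and each has the uniform vector as its mean.

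Rounding is unbiased. So given the matchings and placements, the mean of $X(t)$ is $\sum_\iota V_\iota$ plus a vector that depends only on the matchings. Let $V'_\iota$ be conditionally independent copies of the $V_\iota$, and let $\zeta_\iota$ be independent uniform signs. By Jensen's inequality and the triangle inequality,
\begin{equation}\label{eq:sym}
2\E[\disc(X(t))]\ge\E\Big[\disc\Big(\sum_\iota\zeta_\iota(V_\iota-V'_\iota)\Big)\Big]\ge\E\Big\|\sum_\iota\zeta_\iota\tilde V_\iota\Big\|_\infty .
\end{equation}
Deleting items can only decrease the right-hand side. Suppose we keep a single item of round $t$. Its node is unmatched with probability at least $3/4$, and so
\begin{equation}\label{eq:const}
\E[\disc(X(t))]\ge3/16 .
\end{equation}
We write $\Sk(\nu)$ for the sum of a Poisson$(\nu)$ number of independent uniform signs. Lemma~\ref{lem:lower} follows by taking a suitable convex combination of the next two bounds.

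\begin{lemma}[Degree Term]
$\E[\disc(X(t))]\ge c\Lambda(1)$.
\end{lemma}

\begin{proof}
Fix $k$, and let $x=1+\log k$, $\tau=\lfloor\max\{x,1/\beta\}/(4qd_k)\rfloor\ge1$ and $\nu=\rho\tau$. The test vector $\uv_1$ shows that $\lambda\le\beta qd_1$, so $\tau\le t$. We have $\min\{1,\beta x\}qd_k/\rho\ge x/(8\nu)$. Hence the $k$th term of $\Lambda(1)$ is at most $\sqrt8\,L$, where
\[L=x\big/\log\big(1+\sqrt{x/\nu}\big).\]
Call a node $v\le k$ \emph{quiet} if its edges receive at most $1/(2\beta)$ proposals in total during the last $\tau$ rounds. We claim that, with probability at least $1/20$, the set $\mathcal Q$ of quiet nodes has size at least $\sqrt k/4$.

If $\beta x\le1$, each $v\le k$ is quiet with probability at least $1/2$ by Markov's inequality. Then $|\mathcal Q|\ge k/4$ with probability at least $1/3$. If $\beta x>1$, let $I_v$ indicate that the edges of $v$ receive no proposal at all. Its mean is $\pi_v=(1-q)^{\tau d_v}\ge e^{-x/2}=(ek)^{-1/2}$. The sum $N=\sum_{v\le k}I_v/\pi_v$ has mean $k$. Two of its terms have covariance $(1-q)^{-\tau}-1$ if the nodes are adjacent, and are independent otherwise. Since $d_v((1-q)^{-\tau}-1)\le1/\pi_v-1$, we get $\Var[N]\le2k\sqrt{ek}\le4k^2$. By the Paley--Zygmund inequality, $N\ge k/2$ with probability at least $1/20$. In that case $|\mathcal Q|\ge N/\sqrt{ek}\ge\sqrt k/4$, which proves the claim.

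Fix proposals with this property, and keep only the items of the last $\tau$ rounds in~\eqref{eq:sym}. An item placed on a quiet node $v$ leaves at least $(1-\beta/2)^{\lfloor1/(2\beta)\rfloor}\ge3/4$ of its mass there. So coordinate $v$ of $\tilde V_\iota$ is at least $1/4$. Take further independent signs $\zeta'_v$, one for each node, and replace $\zeta_\iota$ by $\zeta_\iota\zeta'_{v_\iota}$. This does not change the distribution of the sum. Now multiply coordinate $v$ by $\zeta'_v$ and average over $\zeta'$. In coordinate $v$, only the items with $v_\iota=v$ remain. By Jensen's inequality, the contraction principle and Lemma~\ref{lem:poisson}, the conditional expectation of the norm in~\eqref{eq:sym} is at least
\[
\frac14\E\Big[\max_{v\in\mathcal Q}\Big|\sum_{\iota:\,v_\iota=v}\zeta_\iota\Big|\Big]\ge\frac1{24}\E\Big[\max_{v\in\mathcal Q}|S_v|\Big],
\]
where the $S_v$ are independent copies of $\Sk(\nu)$.

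If $\nu\ge x$, Lemma~\ref{lem:poisson} lets us replace the $S_v$ by Gaussians. This gives the lower bound $c\sqrt{\nu(1+\log|\mathcal Q|)}=\Omega(\sqrt{\nu x})=\Omega(L)$.

If $\nu<x$, then $L\le2x$. By~\eqref{eq:const} we may assume that $L$, and hence $x$, exceeds a large constant. By Jensen's inequality we may replace $\nu$ by $\nu'=\nu/20$. Let $j=\lfloor L/20\rfloor$. Then $2j/\nu'\le4x/\nu\le(1+\sqrt{x/\nu})^4$, and so
\[
\Prob[\Sk(\nu')=j]\ge e^{-\nu'}\big(\nu'/(2j)\big)^j\ge e^{-x/20-x/5}=e^{-x/4}\ge1/|\mathcal Q| .
\]
Thus the maximum is at least $j=\Omega(L)$ with probability at least $1-1/e$.
\end{proof}

\begin{lemma}[Cover Time Term]
$\E[\disc(X(t))]\ge c\Gamma(1)-C\Lambda(1)$.
\end{lemma}

\begin{proof}
In this proof all matrices act on the zero-sum subspace and are extended by zero to the constant vectors. We average over the matchings in~\eqref{eq:sym}. For an item of age $s$, that is, from round $t-s+1$, this replaces $\tilde V_\iota$ by $P^s\tilde\uv_{v_\iota}$.

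Let $T_0=\lceil1/\rho\rceil$, and let $I_r$ be the set of integers in $[2^rT_0,2^{r+1}T_0)$. For each $r\ge0$ with $2^{r+1}T_0\le t$, the items with ages in $I_r$ form a batch. We delete all other items. Within a batch, the pairs $(\zeta_\iota,v_\iota)$ are exchangeable. Averaging over their permutations replaces $P^s$ by $Q_r=|I_r|^{-1}\sum_{s'\in I_r}P^{s'}$. Since $mT_0\ge n$, Lemma~\ref{lem:poisson} gives
\[\E[\disc(X(t))]\ge c\E\|F'\|_\infty,\]
where $F'$ is a centered Gaussian vector with covariance $\rho\sum_r|I_r|Q_r^2$.

Let $F$ and $F''$ be centered Gaussian vectors with covariances $\rho(I-P)^{-1}$ and $\rho\sum_{s<4T_0}P^s$. For an eigenvalue $\mu\in[0,1-\lambda]$ of $P$, the corresponding eigenvalue of $Q_r^2$ is at least $\mu^{2^{r+2}T_0}$. Hence that of $4|I_r|Q_r^2$ is at least $\sum_{s\in I_{r+2}}\mu^s$. The sets $I_{r+2}$, together with $[0,4T_0)$, contain all integers in $[0,t)$. Moreover, $\sum_{s<t}\mu^s\ge1/(2(1-\mu))$ because $t\ge1/\lambda$. Thus $2\Cov F''+8\Cov F'-\Cov F$ is positive semidefinite, and
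\[\E\|F\|_\infty\le\sqrt2\E\|F''\|_\infty+\sqrt8\E\|F'\|_\infty .\]
Since $p_e\le q$, we have $\E[(F_i-F_j)^2]\ge2\rho\Res(i,j)/(\beta q)$. So $\E\|F\|_\infty\ge c\Gamma(1)$ by Theorem~\ref{thm:walks}.

It remains to show $\E\|F''\|_\infty=O(\Lambda(1))$. We apply Lemma~\ref{lem:smooth} with $u=1$ and $D=C_2\Lambda(1)$. Here $T\ge\max\{D/\rho,4C_2^2\}\ge4T_0$. Let $z_k=\E_k[1/\ell]$. From $\E_k[f^s]=P^s\uv_k$ we get
\[
\Var[F''_k]\le\rho\sum_{s<T}\E_k[\omega_s]\le8\eps D^2z_k+4D^2\Prob_k[\text{failure}]\le D^2z_k .
\]
The function $z\mapsto e^{-1/(10z)}$ is convex on $(0,1/20]$. Therefore $\sum_ke^{-1/(10z_k)}\le\sum_k\E_k[e^{-\ell/10}]\le1/e$. For $y\ge1$ it follows that
\[\Prob[\|F''\|_\infty>yD]\le2\sum_ke^{-y^2/(2z_k)}\le2\Big(\sum_ke^{-1/(10z_k)}\Big)^{5y^2}\le2e^{-5y^2}.\]
Hence $\E\|F''\|_\infty=O(D)$.
\end{proof}

\section{Conclusions and Open Problems}

We have shown that, up to constant factors, the long-run expected discrepancy in the random matching model depends on the graph only through its cover time and its degree sequence. In particular, the bound~\eqref{eq:old} is within a factor $O(\log n)$ of the expected discrepancy. For this model, that confirms the conjecture of~\cite{BHHKR} that the bounds given there are tight up to polylogarithmic factors.

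\paragraph{Results for Specific Graph Classes.}
Table~\ref{tab} evaluates Theorem~\ref{thm:main} for several families. Its last row shows how a few nodes of low degree can determine the answer. The entries and the comparison with~\eqref{eq:old} are derived in Appendix~\ref{app:classes}.

\begin{table}[ht]
\centering\small
\caption{Order of the expected discrepancy after the burn-in period, for $\beta=1$ and $q=\Theta(1/\Delta)$. Here $\Lambda_0=\log n/\log(1+\sqrt{n/m})$. In the last row, $1\le s\le n/2$ leaves are attached to distinct nodes of a clique.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
Graph & Tight order & Case $m=1$ & Upper bound in \cite{BHHKR}\\
\midrule
cycle & $\sqrt m$ & $1$ & $\log n+\sqrt{m\log n}$\\
2-D torus & $\Lambda_0$ & $1$ & $\log n+\sqrt{m/n}\,\log^{3/2}n$\\
$r$-D torus (fixed $r\ge3$) & $\Lambda_0$ & $1$ & $(1+\sqrt{m/n})\log n$\\
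hypercube & $\Lambda_0$ & $1$ & $(1+\sqrt{m/n})\log n$\\
complete binary tree & $\Lambda_0$ & $1$ & not covered\\
star & $\sqrt m\,\log n$ & $\log n$ & not covered\\
clique with $s$ leaves & $\sqrt m\,(1+\log s)$ & $1+\log s$ & not covered\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Open Problems.}
Our proof uses that all edges have the same proposal probability. With unequal probabilities, a small cluster can behave like a single node of low degree, so the degree term has to change. We have not treated balancing circuits or the asynchronous model, and we have not shown that the tail bound is tight for all $u$.

\appendix

\section{Auxiliary Results}

\subsection{Random Walks and Effective Resistance}

For a metric $\delta$ on $V$ let
\[\gamma_2(\delta)=\inf\max_{i\in V}\sum_{r\ge0}2^{r/2}\diam_\delta(\mathcal P_r(i)).\]
The infimum is over sequences of successively finer partitions of $V$ with $|\mathcal P_0|=1$ and $|\mathcal P_r|\le2^{2^r}$, and $\mathcal P_r(i)$ is the class containing $i$.

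\begin{theorem}\label{thm:walks}
The following statements hold with universal constants.
\begin{enumerate}
\item \textup{(Majorizing measure theorem \cite{Tal})} A centered Gaussian vector $F$ with $\E[(F_i-F_j)^2]=\delta(i,j)^2$ satisfies $\E[\max_iF_i]=\Theta(\gamma_2(\delta))$.
\item \textup{(\cite[Theorem 1.2]{DLP})} $\tcov=\Theta\big(|E|\cdot\gamma_2(\sqrt{\Res})^2\big)$.
\item \textup{(Commute time identity and Matthews' bound, see \cite{LP})} For all nodes $i,j$ we have $|E|\Res(i,j)\le\thit\le\tcov\le(1+\log n)\thit$.
\end{enumerate}
\end{theorem}

The next lemma is a Nash-type inequality. It strengthens the cubic bound on the edge potential in~\cite{BHHKR} by a factor of the degree, using the standard count of neighbors along a shortest path.

\begin{lemma}\label{lem:nash}
Let $g\ge0$ satisfy $\sum_ig_i\le1$ and $o=\disc(g)>0$. Suppose that all nodes with $g_i>\min g+o/2$ have degree at least $d>0$. Then $\sum_e(\nabla_eg)^2\ge d\,o^3/96$.
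\end{lemma}

\begin{proof}
Let $S=\{i:g_i>\min g+o/2\}$ and $S'=\{i:g_i>\min g+o/4\}$. Then $|S'|\le4/o$. If some node of $S$ has at least $d/2$ neighbors outside $S'$, the sum is at least $do^2/32$, and we are done because $o\le1$.

Otherwise, take a shortest path from a maximizer of $g$ to $V\setminus S$, and let $r$ be its length. Its first $r$ nodes lie in $S$, so each has at least $d/2$ neighbors in $S'$. No node is adjacent to more than three nodes of a shortest path. Hence $rd/2\le3|S'|$, which gives $r\le24/(do)$. By Cauchy--Schwarz, the edges of the path contribute at least $(o/2)^2/r\ge do^3/96$.
\end{proof}

\subsection{Tail Bounds and Comparison Inequalities}\label{app:tail}

For the placements $A$ of one round and any $y\in\mathbb R^n$ we have
\begin{equation}\label{eq:alloc}
\log\E\big[e^{\inp{y}{\tilde A}}\big]=m\log\Big(\frac1n\sum_ie^{\tilde y_i}\Big)\le\rho\sum_i(e^{\tilde y_i}-1-\tilde y_i)\le\frac\rho2\,\Phi(y)\,e^{\|\tilde y\|_\infty}.
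\end{equation}

\begin{theorem}[Maximal ergodic inequality, see \cite{Kre}]\label{thm:maximal}
A non-negative stationary sequence $(\xi_s)_{s\ge0}$ satisfies $\Prob[\exists r\ge1:\sum_{s<r}\xi_s>r]\le\E[\xi_0]$.
\end{theorem}

\begin{theorem}[{Special case of \cite[Theorem 2]{BLM}}]\label{thm:blm}
Let $F$ be a bounded function of finitely many independent variables, and let $F^{(i)}$ be its value after resampling the $i$th variable. Let $V_+$ be the conditional expectation of $\sum_i(F-F^{(i)})_+^2$ given the original variables. Then $\E[e^{F-\E[F]}]\le\E[e^{2V_+}]$.
\end{theorem}

\begin{lemma}\label{lem:match}
For the random matching $M$ and all real numbers $\alpha_e$,
\[\log\E\Big[\exp\Big(\sum_{e\in M}\alpha_e\Big)\Big]\le\sum_ep_e\alpha_e+C\sum_ep_e\alpha_e^2e^{2|\alpha_e|}.\]
\end{lemma}

\begin{proof}
Let $S$ be the set of proposed edges, and let $F=2\sum_e\alpha_e(\one_{e\in M}-p_e)$. Split the edges according to whether $|\alpha_e|>1$. By Cauchy--Schwarz and $q\le2p_e$, it suffices to show $\log\E[e^F]\le Cq\sum_e\alpha_e^2e^{2|\alpha_e|}$ when $\alpha$ is supported on one of the two classes.

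For the large coefficients we use $F\le2\sum_e|\alpha_e|(\one_{e\in S}+q)$. By independence, $\log\E[e^F]\le q\sum_e(e^{2|\alpha_e|}-1+2|\alpha_e|)$, which suffices.

Now let all $|\alpha_e|\le1$, and view $F$ as a function of $S$. For an edge $g$ let $\delta_g=F(S\cup\{g\})-F(S\setminus\{g\})$. Then $V_+\le\sum_{g\in S}\delta_g^2+q\sum_{g\notin S}\delta_g^2$. Adding $g$ to $S\setminus\{g\}$ may add $g$ to the matching, and it removes a set $N_g$ of at most two adjacent edges. So $\delta_g^2\le12(\alpha_g^2+\sum_{e\in N_g}\alpha_e^2)$. An edge $e$ can lie in $N_g$ only if $e\in S$ and no edge adjacent to $e$, other than $g$, is in $S$. This happens for at most one $g\in S$ and at most $2\Delta$ edges $g\notin S$. Hence $V_+\le30\sum_{e\in S}\alpha_e^2+12q\sum_e\alpha_e^2$. Theorem~\ref{thm:blm} gives
\[\log\E[e^F]\le q\sum_e\big(e^{60\alpha_e^2}-1+24\alpha_e^2\big)\le Cq\sum_e\alpha_e^2.\qedhere\]
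\end{proof}

\begin{corollary}\label{cor:budget}
In a dual run, let $b_s$ be the speed of step $s$, and let $y_{s,e}\in[0,1]$ be weights determined before that step. Suppose that $\sum_s\sum_{e\text{ active in step }s}y_{s,e}\le y^*$ always holds. Then for every $w>0$, with probability at least $1-e^{-w}$,
\[\sum_s\frac{\beta}{b_s}\sum_ep_ey_{s,e}\le C(y^*+w).\]
This also holds conditionally on the run up to a stopping time before which all weights vanish.
\end{corollary}

\begin{proof}
Let $c_0\le1$ be a small constant, and consider one step. Given its matching $M$, the expectation of $\exp(-c_0\sum_{e\text{ active}}y_e)$ is at most $\exp(-\sum_{e\in M}c_0\beta y_e/(2b))$. By Lemma~\ref{lem:match}, the expectation of the latter is at most $\exp(-c_0\beta\sum_ep_ey_e/(4b))$. So the exponentials of the partial sums of
\[c_0\sum_s\Big(\frac{\beta}{4b_s}\sum_ep_ey_{s,e}-\sum_{e\text{ active in step }s}y_{s,e}\Big)\]
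form a supermartingale. The claim follows from Markov's inequality.
\end{proof}

The \emph{contraction principle}~\cite{LT} states that $\E\|\sum_i\zeta_ic_ix_i\|\le\E\|\sum_i\zeta_ix_i\|$ for independent uniform signs $\zeta_i$, fixed vectors $x_i$ and numbers $|c_i|\le1$. We also need the following two standard comparisons.

\begin{lemma}\label{lem:poisson}
\begin{enumerate}
\item Consider finitely many batches $r=0,1,\dots$ of $N_r=2^rN_0$ items, where $N_0\ge1$, and fixed matrices $Q_r$. Each item of batch $r$ independently contributes $\zeta Q_r\uv_v$, with a uniform sign $\zeta$ and a uniform node $v$. Then the expected maximum norm of the total contribution is at least $\frac16\E\|\sum_rQ_rS_r\|_\infty$, where the $S_r$ are independent vectors with independent $\Sk(N_r/n)$ entries.
\item For $\nu\ge1$, a standard Gaussian $g$ and every convex $\varphi$, we have $\E[\varphi(c\sqrt\nu g)]\le\E[\varphi(\Sk(\nu))]$.
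\end{enumerate}
\end{lemma}

\begin{proof}
As a function of the vector of batch sizes, the expected norm is non-decreasing and subadditive. Replace the sizes by independent Poisson variables $N'_r$ with means $N_r$. The total contribution is then distributed as $\sum_rQ_rS_r$. Its expected norm has grown by a factor of at most $\E\lceil\max_rN'_r/N_r\rceil\le2+\sum_rN_r^{-1/2}\le6$.

For the second statement, $\Prob[\Sk(1)=j]\ge e^{-1}2^{-j}/j!$ for $j\ge1$. So there is a $c_0\in(0,1)$ with $\Prob[|\Sk(1)|>y]\ge c_0\Prob[|g|>y]$ for all $y\ge0$. Let $I$ be an independent Bernoulli variable with mean $c_0$. Then $|Ig|$ is stochastically dominated by $|\Sk(1)|$, and both $Ig$ and $\Sk(1)$ are symmetric. Hence $\E[\varphi(c_0g)]\le\E[\varphi(Ig)]\le\E[\varphi(\Sk(1))]$. Finally, $\Sk(\nu)$ is a sum of $\lfloor\nu\rfloor\ge\nu/2$ independent copies of $\Sk(1)$ and an independent centered variable.
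\end{proof}

\section{Omitted Proofs from Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
An edge sheds only if $f_i$ is the pile, and then $f_j\le\eta$. Both moves preserve the sum of the two entries, produce values between the old ones, and create no second pile. In both, the expected transfer is $b(f_i-f_j)/2$. An edge is active with probability $p_e\beta/b$, so $\E[f']=Pf$. In either move, an endpoint gains at most $b$ times the old value of the other endpoint. This proves the first statement.

For the second, consider an active edge $e=\{i,j\}$ and let $y=|\nabla_eg|$. If $e$ does not contain the pile, the recorded number is $y$, and the potential drops by $(1-(1-b)^2)y^2/2\ge by^2/2$. Otherwise $b=1$, $f_j=\eta-y$, and $f_i=\eta+z$ for some $z>0$. Thus $h(f_i)+h(f_j)=2\eta^2+2\eta(z-y)+y^2$. If $z>y$, the edge sheds and the drop is $y^2$. If $z\le y$, the edge averages, the drop is $y^2-(y-z)^2/2\ge y^2/2$, and the recorded number is $y+z\le2y$.

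For the third, $H_\eta(f)\ge0$ by convexity of $h$ and $\eta\ge1/n$, and $H_\eta(f)\le2\eta$ because $h(y)\le2\eta y$. Without a pile, $H_\eta(f)=\Phi(f)\le\disc(g)$. With a pile, $\max g=\eta$ and $\min g\le1/n\le\eta/2$. So $\disc(g)\ge\eta/2\ge H_\eta(f)/4$.

The final claim follows by summing the second statement over the steps.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:static}}\label{app:static}

\begin{proof}
Let $\theta=1+\log n\le n$. From a node $k$ we take the dual run of length $t$ with the admissible parameters $b=1$ and $\eta=\min\{1,2/\theta\}$.

In the steps that have a pile, we use the weights $y_e=(\nabla_eg)^2/\eta^2$. By Lemma~\ref{lem:step}, their total over all active edges is at most $4/\eta\le4\theta$. In each such step,
\[\beta\sum_ep_ey_e=\frac{2\inp{g}{(I-P)g}}{\eta^2}\ge\frac{2\lambda\Phi(g)}{\eta^2}\ge\frac{\lambda\disc(g)^2}{\eta^2}\ge\frac\lambda4 .\]
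By Corollary~\ref{cor:budget}, the pile is gone after $C(\theta+w)/\lambda$ steps with probability at least $1-e^{-w}$. From then on $H_\eta=\Phi$, and Lemma~\ref{lem:step} gives $\E[\Phi(f')]\le\Phi(f)-\inp{f}{(I-P)f}\le(1-\lambda)\Phi(f)$ in each step. Since $\Phi\le1$ always, we get $\E[\Phi(f^t)]\le2e^{-w}$ for $t\ge C(\theta+w)/\lambda$. Choose $w$ to be a large multiple of $u+\log((K+1)n)$. Then
\[\E|\inp{f^t}{\tilde W(0)}|\le K\sqrt{n\E[\Phi(f^t)]}\le e^{-u}/(4n).\]
The squares of the recorded numbers sum to at most $16\eta$, so $\E[e^{\theta R}]\le e^{8\eta\theta^2}\le e^{16\theta}$. For $y=16+(u+\log(4n))/\theta$ this gives $\E[(R-y)_+]\le e^{-u}/(4n)$. By Lemma~\ref{lem:compare}, $\E[(\sigma\tilde W_k(t)-y-1)_+]\le e^{-u}/(2n)$. Summing over $k$ and $\sigma$ yields $\E[(\disc(W(t))-2y-2)_+]\le e^{-u}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

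\begin{proof}
For $j\ge0$ let $\ell_j=2^jC_1u$, $\theta_j=\theta(\ell_j)$, $a_j=a(\ell_j)$, and $r_j=\eps\ell_j/\theta_j^2=\eps D/\theta_j$. Define
\[
(b_j,\eta_j)=\begin{cases}(\max\{\beta,1/r_j\},\,1)&\text{if }r_j\ge1,\\(1,\,r_j)&\text{if }r_j<1,\end{cases}
\qquad
\kappa_j=\eps^{-3}\rho\,\theta_j^2e^{4\theta_j}\Big(1+\frac1{\beta\ell_j}\Big).
\]
From these definitions and $\eps D\ge1$,
\begin{equation}\label{eq:par}
\frac{\eta_j}{b_j}\le r_j,\qquad\frac1{\eta_j}\le1+\theta_j,\qquad\frac1{a_j}=\frac{\beta\ell_j+\theta_j}{\eps},\qquad b_j\ell_j\le\beta\ell_j+\frac{\theta_j^2}{\eps}.
\end{equation}

\emph{Slow nodes.} Call node $i$ \emph{$j$-slow} if $qd_i<\kappa_j$. We claim that no node is $0$-slow and that at most $e^{\eps\ell_j}$ nodes are $j$-slow. Let $x=u+\log i$. It suffices to show that $i$ is not $j$-slow whenever $\ell_j\le C_1x$. The formula for $\kappa_j$ is increasing in $\ell_j$. So with $\vartheta=C_1x/D$ we have
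\[\kappa_j\le2\eps^{-3}\rho\,\vartheta^2e^{4\vartheta}/\min\{1,\beta x\}.\]
Let $N=C_2/C_1\ge4$ and $y=\sqrt{\min\{1,\beta x\}qd_i/\rho}$. The assumption $D\ge C_2\Lambda(u)$ gives $\log(1+y)\ge N\vartheta$. Hence $y\ge e^{N\vartheta}-1\ge N\vartheta e^{N\vartheta/2}\ge N\vartheta e^{2\vartheta}$. This implies $qd_i\ge\kappa_j$ once $N^2\ge2\eps^{-3}$.

\emph{The run.} Let $\tau_j$ be the first $s$ such that $f^s_i>a_j/2$ for some $j$-slow node $i$, and let $\tau_j=\infty$ if there is none. The $\kappa_j$ increase to infinity and the $a_j$ decrease to zero. Hence $\infty=\tau_0\ge\tau_1\ge\cdots$, and $\tau_j=0$ for large $j$. \emph{Phase $j$} consists of the steps $s<T$ with $\tau_{j+1}\le s<\tau_j$, and these steps use the parameters $(b_j,\eta_j)$. The phase of step $s$ is determined by $f^0,\dots,f^s$. The phase index does not increase over time, so the cap does not decrease.

These parameters are admissible. Indeed, suppose that phase $j$ is non-empty and $r_j<1$. Then $\theta_j>1$ and $a_j<1$. Since $\tau_j>0$, the starting node $k$ is not $j$-slow. So $1/4\ge qd_k\ge\kappa_j\ge\theta_j/n$, and therefore $\eta_j\ge1/\theta_j\ge4/n$.

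Let $J$ be the phase of step $T-1$, and put $\ell=\ell_J$. Then $J\le j$ if and only if $\tau_{j+1}<T$. By Lemma~\ref{lem:step} and~\eqref{eq:par}, the squares of the recorded numbers sum to at most $\sum_{j\ge J}16r_j=32r_J$. This is the first statement.

\emph{Progress within a phase.} Call a step $s$ of phase $j$ \emph{rough} if $\omega_s>a_j$. For such a step let $g=\min\{f^s,\eta_j\}$, $o_s=\disc(g)$ and $H_s=H_{\eta_j}(f^s)$. Without a pile, $o_s=\omega_s$. With a pile, $o_s\ge\eta_j/2$ and $a_j\le\eps/\theta_j=\eta_j/D$. In both cases
\[o_s\ge\max\{a_j,H_s/4\}\qquad\text{and}\qquad\omega_s\le2o_s/\eta_j .\]
We use the weights $y_{s,e}=(\nabla_eg)^2/o_s^2$ in the rough steps of phase $j$, and weight zero in all other steps. The potential does not increase within the phase. So by Lemma~\ref{lem:step}, the total weight of active edges is at most
\[
\frac2{b_j}\sum_{s\text{ rough}}\frac{H_s-H_{\eta_j}(f^{s+1})}{\max\{a_j,H_s/4\}^2}\le\frac2{b_j}\int_0^\infty\frac{dz}{\max\{a_j,z/4\}^2}=\frac{16}{b_ja_j}.
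\]
A node with $g_i>\min g+o_s/2$ has $f^s_i>a_j/2$. As $s<\tau_j$, it is not $j$-slow. Lemma~\ref{lem:nash} with $d=\kappa_j/q$ therefore gives $\sum_ep_ey_{s,e}\ge\kappa_jo_s/192$.

Now condition on the run up to time $\tau_{j+1}<T$. By Corollary~\ref{cor:budget} and~\eqref{eq:par}, with probability at least $1-e^{-\ell_j}$,
\[
\sum_{s\text{ rough}}o_s\le\frac{C(1/a_j+b_j\ell_j)}{\beta\kappa_j}\le\frac{C(1+\beta\ell_j)(1+\theta_j)^2}{\eps\beta\kappa_j}=\frac{C\eps^2\ell_j(1+\theta_j)^2}{\rho\,\theta_j^2e^{4\theta_j}} .
\]
We have $\omega_s\le2(1+\theta_j)o_s$ and $(1+\theta_j)^3\le e^{3\theta_j}$. For small $\eps$ the last bound thus implies
\begin{equation}\label{eq:phase}
\rho\,\theta_j^2e^{\theta_j}\sum_{s\text{ rough in phase }j}\omega_s\le\frac{\eps\ell_j}{4}.
\end{equation}
We say that the run \emph{fails} if~\eqref{eq:phase} is violated for some $j$. Then
\[\Prob_k[\text{failure}]\le\sum_j\Prob_k[J\le j]\,e^{-\ell_j}=\E_k\Big[\sum_{j\ge J}e^{-\ell_j}\Big]\le2\E_k[e^{-\ell}].\]

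\emph{The second statement.} Assume that the run does not fail. A step of phase $j$ that is not rough has $\omega_s\le a_j$ and $\theta_j\omega_s\le\eps$. By~\eqref{eq:T} and~\eqref{eq:phase},
\[\rho\,\theta_j^2\sum_{s\text{ in phase }j}\omega_se^{\theta_j\omega_s}\le\eps\ell_j/4+2e^{\eps}\eps\ell_j\le4\eps\ell_j .\]
For $j\ge J$ we have $\theta=2^{J-j}\theta_j$ and $4^{J-j}\ell_j=2^{J-j}\ell$. Summing over the phases gives the claimed bound $8\eps\ell$.

Suppose now that $\omega_T>a_J$. Since $\omega_s$ is non-increasing, every step is then rough. By~\eqref{eq:T} and~\eqref{eq:phase} we obtain the contradiction
\[\eps\ell\le\rho\theta^2a_JT\le\rho\theta^2\sum_{s<T}\omega_s\le\sum_{j\ge J}4^{J-j}\,\frac{\eps\ell_j}{4}\le\frac{\eps\ell}{2}.\]

\emph{Few runs meet slow nodes.} Since $P$ is doubly stochastic, $\sum_k\E_k[f^s_v]=1$ for all $s$ and $v$. The first statement of Lemma~\ref{lem:step} therefore gives
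\[\sum_k\E_k\Big[\max_{s<T}f_i^s\Big]\le\sum_k\E_k\Big[f^0_i+\sum_{s<T}(f_i^{s+1}-f_i^s)_+\Big]\le1+T\beta qd_i .\]
We apply Markov's inequality and sum over the $j$-slow nodes. This yields
\[\sum_k\Prob_k[\tau_j<T]\le\frac2{a_j}\,e^{\eps\ell_j}\,(1+T\beta\kappa_j).\]
Here $2/a_j\le4\ell_j/\eps$. Moreover, $T\le2D(\beta D+1)/\rho$ and $\theta_j\le\eps\ell_j$ give
\[T\beta\kappa_j\le2\eps^{-3}(\beta\ell_j+\theta_j)(1+\beta\ell_j)e^{4\theta_j}\le8\eps^{-3}\ell_j^2e^{4\eps\ell_j}.\]
For large $C_1$ it follows that $\sum_k\Prob_k[\tau_j<T]\le e^{6\eps\ell_j}$. Since $\eps\le1/240$, we conclude that
\[\sum_k\E_k[e^{-\ell/10}]\le\sum_{j\ge0}e^{-\ell_j/10}\sum_k\Prob_k[\tau_{j+1}<T]\le\sum_{j\ge0}e^{-\ell_j/20}\le e^{-u}.\qedhere\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:old}}\label{app:old}

We first show that the stationary process exists.

\begin{lemma}\label{lem:exist}
The chain $\tilde Z(t)$ has a stationary distribution with $\E[e^{\alpha\disc(Z)}]<\infty$ for some $\alpha>0$, which may depend on $G$, $q$, $\beta$ and $m$.
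\end{lemma}

\begin{proof}
In this proof the constants may depend on all parameters. Start the chain empty and let $N(t)=\|\tilde Z(t)\|_2$. Rounding and placements change this norm by at most $C'=\sqrt n+m$, and balancing without rounding does not increase it. With probability at least $q/2$, an edge with the largest load difference is matched. Its squared difference is at least $N(t-1)^2/n^3$, so in that case $N(t)\le(1-c')N(t-1)+C'$ for some $c'>0$. For small $\alpha>0$ it follows that
\[\E[e^{2\alpha N(t)}\mid Z(t-1)]\le(1-q/4)\,e^{2\alpha N(t-1)}+C'' .\]
Hence $\sup_t\E[e^{2\alpha N(t)}]<\infty$. Every ball contains only finitely many states, so the time averages of the distributions of $\tilde Z(t)$ are tight. Any limit point is stationary and obeys the same moment bound. Finally, $\disc(z)\le2\|\tilde z\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:old}]
\emph{First statement.} Let $\xi_s=\exp(\disc(Z(-s))/(10D))$, and let $\cA$ be the event that $\sum_{s<r}\xi_s\le4r$ for all $r\ge1$. On $\cA$ we have $\disc(Z(0))\le10D\log4\le14D$. Theorem~\ref{thm:maximal}, applied to $(\xi_s-3)_+$, gives the bound on $\Prob[\cA^c]$.

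\emph{Definition of $Y$.} Let $\nu(t)=\Bal(Z(t-1),M(t))-PZ(t-1)$, which is a zero-sum vector. Unrolling~\eqref{eq:Z} gives
\[\tilde Z(0)=\sum_{s\ge0}P^s\big(\tilde A(-s)+\nu(-s)\big).\]
Split the non-negative integers into consecutive blocks of length $T$. Let $Q_s$ be the average of $P^r$ over the block containing $s$, and set $Y=\sum_{s\ge0}Q_s\tilde A(-s)$. These series converge almost surely because $\lambda>0$. By Fatou's lemma it suffices to bound exponential moments of their partial sums.

\emph{Second statement.} Write $\theta=\theta(\ell)$, $a=a(\ell)$ and $w_s=P^sw$. Then $\inp{w}{\tilde Z(0)-Y}=N_1+N_2$, where
\[N_1=\sum_s\inp{w_s-Q_sw}{\tilde A(-s)},\qquad N_2=\sum_s\inp{w_s}{\nu(-s)} .\]
By Cauchy--Schwarz it suffices to bound both $\E[e^{2\sigma\theta N_1}]$ and $\E[e^{2\sigma\theta N_2}\one_\cA]$ by $e^{C\eps\ell}$.

The zero-sum vectors $w_s-Q_sw$ have maximum norm at most $\disc(w)\le a$. For every $\mu\in[0,1]$ we have $\sum_{r\ge0}T(\mu^{rT}-\mu^{(r+1)T})^2\le T$. Expanding $\tilde w$ in eigenvectors of $P$ therefore gives $\sum_s\|w_s-Q_sw\|_2^2\le T\Phi(w)\le Ta$. By~\eqref{eq:alloc}, \eqref{eq:T} and $\theta a\le\eps$,
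\[\log\E[e^{2\sigma\theta N_1}]\le2\rho\theta^2aTe^{2\eps}\le C\eps\ell .\]

For $N_2$, condition on the process up to time $-s-1$, and let $z=\disc(Z(-s-1))$. Let $L_e$ be the flow that edge $e$ carries in round $-s$ if it is matched, and let $y_e=-2\sigma\theta\nabla_ew_s$. Then
\[2\sigma\theta\inp{w_s}{\nu(-s)}=\sum_{e\in M(-s)}y_eL_e-\sum_ep_ey_e\E[L_e].\]
We have $|L_e|\le\beta z+1$ and $\E|L_e|\le\beta z$, so $\E[L_e^2]\le\beta z(\beta z+1)$. Also $|y_eL_e|\le2\theta a(\beta z+1)\le\chi$, where $\chi=2\eps(1+z/D)$. The numbers $\alpha_e=\log\E[e^{y_eL_e}]$ satisfy $y_e\E[L_e]\le\alpha_e\le\E[e^{y_eL_e}]-1$. Consequently,
\[|\alpha_e|\le\chi,\qquad\alpha_e-y_e\E[L_e]\le e^\chi y_e^2\E[L_e^2],\qquad\alpha_e^2\le e^{2\chi}y_e^2\E[L_e^2].\]
By Lemma~\ref{lem:match}, the logarithm of the conditional expectation of $\exp(2\sigma\theta\inp{w_s}{\nu(-s)})$ is at most
\[Ce^{4\chi}\beta z(\beta z+1)\sum_ep_ey_e^2\le C\theta^2D(\beta D+1)\,\xi_{s+1}\,c_s,\qquad\text{where }c_s=\inp{w_s}{(I-P)w_s}.\]
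Here we used $z(\beta z+1)\le D(\beta D+1)(1+z/D)^2$ and $8\eps\le1/20$. Integrating out the rounds one by one, starting with the latest, gives
\[\E\Big[\exp\Big(2\sigma\theta N_2-C\theta^2D(\beta D+1)\sum_sc_s\xi_{s+1}\Big)\Big]\le1 .\]
By the spectral decomposition of $P$, the $c_s$ are non-increasing and $\sum_sc_s\le\Phi(w)\le a$. On $\cA$ we have $\sum_{s<r}\xi_{s+1}\le8r$ for all $r\ge1$. Summation by parts then gives $\sum_sc_s\xi_{s+1}\le8a$. Since $\theta^2D(\beta D+1)a=\eps\ell$, the bound for $N_2$ follows.

\emph{Third statement.} Define the metric $\delta(i,j)=\sqrt{4\rho\Res(i,j)/(\beta q)}$. Fix $i\ne j$, let $x=\uv_i-\uv_j$, and let $v$ solve $(I-P)v=x$. The matrix $I-P$ is the Laplacian of $G$ with conductances $\beta p_e/2\ge\beta q/4$. By the maximum principle and Rayleigh monotonicity, $\disc(v)=\inp xv\le\delta(i,j)^2/\rho$. Therefore
\[\sum_s\|Q_sx\|_2^2\le\sum_s\|P^sx\|_2^2\le\inp xv\le\delta(i,j)^2/\rho .\]
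If $s$ lies in the block starting at $rT$, then $TQ_sx=P^{rT}v-P^{(r+1)T}v$. Thus $\|Q_sx\|_\infty\le\disc(v)/T\le\delta(i,j)^2/D$ by~\eqref{eq:T}. Now~\eqref{eq:alloc} gives, for $\vartheta>0$,
\[\log\E[e^{\vartheta(Y_i-Y_j)}]\le\tfrac12\vartheta^2\delta(i,j)^2\exp\big(\vartheta\,\delta(i,j)^2/D\big).\]
Choosing $\vartheta=y/(2\delta(i,j)^2)$ yields
\begin{equation}\label{eq:incr}
\Prob[|Y_i-Y_j|>y]\le2\exp\Big(-\frac{y^2}{4\delta(i,j)^2}\Big)\qquad\text{for }0<y\le D .
\end{equation}

We finish with the usual chaining argument~\cite{Tal}. Take partitions $\mathcal P_r$ that attain $\gamma_2(\delta)$ up to a factor of two, and choose a representative in every class. Let $r_0\ge0$ be minimal with $2^{r_0}\ge u$. At level $r_0$, link each representative to node $1$. At each level $r>r_0$, link each representative to the representative of its class in $\mathcal P_{r-1}$. A link $(i,j)$ at level $r$ gets the threshold $4\cdot2^{r/2}\delta(i,j)$.

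The partitions eventually consist of singletons, so every node is joined to node $1$ by a chain of links. By Theorem~\ref{thm:walks}, the thresholds along such a chain sum to at most
\[C\big(\gamma_2(\delta)+\sqrt u\,\diam_\delta(V)\big)\le C\,\Gamma(u)\le D/16 .\]
In particular, \eqref{eq:incr} applies to every link. The probability that $|Y_i-Y_j|$ exceeds the threshold on some link is at most $\sum_{r\ge r_0}2^{2^r}\cdot2e^{-4\cdot2^r}\le e^{-u}$. If this does not happen, then $\disc(Y)\le D/8$.
\end{proof}

\section{Bounds for Specific Graph Classes}\label{app:classes}

In this appendix $1/(8\Delta)\le q\le1/(4\Delta)$, and $t$ is past the burn-in period of Theorem~\ref{thm:main}. We use that $\log(1+ry)\le r\log(1+y)$ for $r\ge1$. So constant factors under the square root in $\Lambda$ change $\Lambda$ only by constant factors. Also, among nodes of equal degree, the term of $\Lambda$ increases with $k$.

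\begin{corollary}
For every connected regular graph,
\[
\E[\disc(X(t))]=\Theta\Bigg(\frac1n\sqrt{\frac{m\,\tcov}{\beta}}+\frac{\log n}{\log\big(1+\sqrt{\min\{1,\beta\log n\}\cdot n/m}\big)}\Bigg).
\]
This is always $O(\sqrt{m/\beta})$, and it is $\Theta(\sqrt{m/\beta})$ on the cycle.
\end{corollary}

\begin{proof}
The formula follows from Theorem~\ref{thm:main}, since $qd=\Theta(1)$ and $q|E|=\Theta(n)$. Regular graphs have $\tcov=O(n^2)$~\cite{KLNS}, and the cycle has $\tcov=\Theta(n^2)$. With $z=m/\beta\ge1$, the second term is $O(\log n/\log(1+\sqrt{n/z}))$. This is $O(1)$ for $z\le\sqrt n$, it is $O(\log n)$ for $\sqrt n<z\le n$, and it is $O(\sqrt{z/n}\log n)$ for $z>n$. In each case it is $O(\sqrt z)$.
\end{proof}

\paragraph{The Entries of Table~\ref{tab}.}
Tori of fixed dimension at least two, hypercubes and complete binary trees have $\tcov=O(n\log^2n)$; see~\cite{LP}. Their degrees agree up to a constant factor. Hence $\Lambda(1)=\Theta(\Lambda_0)$ and $\Gamma(1)=O(\sqrt{m/n}\log n)=O(\Lambda_0)$.

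In the last two rows $q=\Theta(1/n)$, so a leaf $k$ has $qd_k/\rho=\Theta(1/m)$. If there are $s$ leaves, they contribute $\Theta(\sqrt m(1+\log s))$ to $\Lambda(1)$. The other nodes contribute $\Theta(\Lambda_0)=O(\sqrt m)$. The star has $\tcov=O(n\log n)$. In the clique with leaves, all hitting times are $O(n^2)$, and those between clique nodes are $O(n)$. Matthews' bound, applied to the leaves and to the clique separately, gives $\tcov=O(n^2(1+\log s))$. In both cases $\Gamma(1)=O(\sqrt{m(1+\log s)})$.

\paragraph{Comparison with~\eqref{eq:old}.}
Let $G$ be regular and $u=1+\log n$. We use Matthews' bound, $1/\log(1+y)\le1+1/y$, and $\thit=\Omega(n)$. This gives
\[
B(u)=O\Bigg(\log n\cdot\Big(1+\sqrt{\frac mn}\Big)+\sqrt{\frac{\log n}{\beta}\cdot\frac mn\cdot\frac{\thit}{n}}\Bigg).
\]
Regular graphs satisfy $\thit^*\ge n/2$~\cite{BHHKR} and $\thit=O(n/\sqrt{\lambda_G})$~\cite{OP}. Since $\lambda_G\le2$, it follows that $\thit/n=O(T(G))$. So Theorem~\ref{thm:main} implies~\eqref{eq:old}, in expectation and with probability at least $1-1/n$. Conversely, $\thit^*\le\thit\le\tcov$ and $T(G)\le\thit\log(n)/n$ show that the expression in~\eqref{eq:old} is $O(\log n\cdot(1+\Gamma(1)))=O(\log n\cdot B(1))$.

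\end{document}
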